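\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Up}{\textsc{UpUCB}}
\newcommand{\UpL}{\textsc{UpUCB}-nAff}
\newcommand{\UpLb}{\textsc{UpUCB}-nAff\,(bl)}

\title{A Short Proof of the Regret Bound for Uplifting Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an uplifting bandit, the reward adds up $m$ observed variables, of which any one action affects at most $L$. Hsieh, Kasiviswanathan, and Kveton gave an algorithm whose regret scales with $L^2$ instead of $m^2$, although it knows neither the affected variables nor their baseline means. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The proof compares the chosen action directly with an optimal one, and never has to show that an uplift is estimated accurately. One argument covers both known and unknown baselines, and in the latter case it lowers the leading constant from $512$ to $392$.
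\end{abstract}

\section{Introduction}

The upper confidence bound (UCB) method for multi-armed bandits has a famously short analysis \citep{ACF02,LS20}. The index of the chosen action is at least the index of an optimal action, which in turn is at least the optimal reward. The gap of the chosen action is therefore at most the error in its own index.

The \emph{uplifting bandits} of \citet{HKK22}, henceforth HKK, seem to need more. Here the reward is a sum of many observed variables, and each action moves only a few of them away from a common baseline. In the hardest variant, the learner is told only a bound on how many. HKK's algorithm for this variant scores an action by adding up \emph{differences} of UCBs, over a set of variables chosen from the data, against a reference action that changes over time. Such an index is not optimistic. HKK analyze it by comparing the indices of the chosen and the optimal action, separately, with their true uplifts over the reference.

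\paragraph{Our Contributions.}
We reprove their main result, Theorem~2 in \citet{HKK22},\footnote{All references to that paper follow the arXiv version of June 2022. Our two theorems carry the same numbers as theirs.} without making either comparison. Take the UCBs of an action on the variables used in its index, and fill in the other coordinates with the UCBs of the reference. The coordinates of this \emph{completed vector} add up to the index, plus a term that is the same for all actions. For an optimal action, one of the admissible completed vectors is optimistic in every coordinate. The classical UCB argument then applies, and all but $O(L)$ coordinates cancel.

Thus the proof consists of a standard tail bound, a two-step inequality (Lemma~\ref{lem:compare}), and a count of the coordinates that remain. A known baseline is simply a reference whose confidence intervals have length zero. The same inequality also gives HKK's Theorem~1, in which the affected variables are known. Table~\ref{tab:summary} lists the bounds.

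\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Algorithm & \Up & \UpLb & \UpL\\
\midrule
Affected variables known & Yes & No & No\\
Baseline known & No & Yes & No\\
\midrule
HKK & $8(|\V^a|+|\V^\star|)^2$ & $32L^2$ & $512L^2$\\
This paper & $8|\V^a\cup\V^\star|^2$ & $32L^2$ & $392L^2$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\log(1/\delta')/\Delta^a$ in the regret bound. The sets $\V^a$ and $\V^\star$ contain the variables affected by action $a$ and by an optimal action. The parameter $\delta'$ is always the one used by HKK.}
\label{tab:summary}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model. Sections~\ref{sec:baseline} and~\ref{sec:affected} state the algorithms and theorems, and Section~\ref{sec:related} discusses earlier work. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem Description}
\label{sec:model}

Let $\A=\{1,\dots,K\}$ be the actions and $\V=\{1,\dots,m\}$ the variables. For $x\in\mathbb{R}^m$ and $S\subseteq\V$, we write
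\[
x(S)=\sum_{i\in S}x_i .
\]
Each action $a$ has a distribution $P^a$ on $\mathbb{R}^m$ with mean $\mu^a$. There is also a baseline distribution $P^0$ with mean $\mu^0$. In round $t$ the learner picks an action $a_t$. Conditionally on this choice and on the past, a payoff vector $y_t$ is drawn from $P^{a_t}$. The learner sees all of $y_t$ and earns $y_t(\V)$.

\paragraph{Affected Variables and Noise.}
Action $a$ has a set $\V^a\subseteq\V$ of affected variables, outside which the marginals of $P^a$ and $P^0$ agree. In particular, $\mu^a_i=\mu^0_i$ for $i\notin\V^a$. A positive integer $L$ bounds all the sizes $|\V^a|$. The individual uplifts $\mu^a_i-\mu^0_i$ may have either sign. Every coordinate has $1$-sub-Gaussian noise: if $y\sim P^a$, then $\E\exp(\lambda(y_i-\mu^a_i))\le\exp(\lambda^2/2)$ for all real $\lambda$. The dependence between coordinates is arbitrary.

\paragraph{Regret.}
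Fix an action $\star$ that maximizes $\mu^a(\V)$, and let $\Delta^a=\mu^\star(\V)-\mu^a(\V)$. If $N^a_t$ counts the plays of $a$ in rounds $1,\dots,t$, the regret is
\[
\Reg_T=\sum_{a\in\A}N^a_T\,\Delta^a .
\]

\paragraph{Confidence Bounds.}
Each algorithm below has a parameter $\delta'\in(0,1)$, and we put $\ell=\log(1/\delta')$. It first plays every action once. In each round $t>K$ it plays an action with the largest index $\tau^a$, breaking ties arbitrarily. The index is built from the average $\hat\mu^a$ of the payoff vectors observed under $a$ before round $t$, through
\[
c^a=\sqrt{2\ell/N^a_{t-1}},\qquad
U^a_i=\hat\mu^a_i+c^a,\qquad
C^a_i=[U^a_i-2c^a,\;U^a_i].
\]
We omit $t$ from the notation, since we consider one round at a time.

\section{Case of Unknown Baseline}
\label{sec:baseline}

Suppose first that the sets $\V^a$ are given but $\mu^0$ is not. HKK's algorithm \Up{} (their Algorithm~2) estimates $\mu^0_i$ from all earlier rounds $s$ with $i\notin\V^{a_s}$. Let $N^0_i$ be the number of these rounds and $\hat\mu^0_i$ the average payoff of variable $i$ in them. Set $U^0_i=\hat\mu^0_i+\sqrt{2\ell/N^0_i}$, or $U^0_i=0$ if every action affects $i$. The index is
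\[
\tau^a=(U^a-U^0)(\V^a).
\]

\begin{theorem}
\label{thm:baseline}
For $\delta\in(0,1)$, run \Up{} with $\delta'=\delta/(4KLT)$. With probability at least $1-\delta$,
\[
\Reg_T\le\sum_{a:\Delta^a>0}
\left(\frac{8\,|\V^a\cup\V^\star|^2\log(4KLT/\delta)}{\Delta^a}+\Delta^a\right).
\]
\end{theorem}

\section{Case of Unknown Affected Variables}
\label{sec:affected}

We now turn to the main setting, where the learner knows $L$ but not the sets $\V^a$. HKK give two algorithms for it, and we describe them together. Each uses a \emph{reference} $b$ and a \emph{budget} $k$.

\paragraph{Known Baseline Payoffs.}
\UpLb{} (their Algorithm~3) uses $b=0$ and $k=L$. For this algorithm we define $U^0=\mu^0$, $c^0=0$, $C^0_i=\{\mu^0_i\}$, and $\V^0=\varnothing$.

\paragraph{Unknown Baseline Payoffs.}
\UpL{} (their Algorithm~4) uses a most played action $b\in\arg\max_{a\in\A}N^a_{t-1}$ and $k=2L$.

\medskip
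In both cases, every action $a$ satisfies
\begin{equation}
\label{eq:reference}
|\V^a\cup\V^b|\le k\qquad\text{and}\qquad c^b\le c^a .
\end{equation}

\paragraph{The Index.}
The algorithms identify the variables on which $a$ visibly differs from the reference,
\[
I^a=\{i\in\V: C^a_i\cap C^b_i=\varnothing\}.
\]
They then spend what is left of the budget on \emph{padding} this set with the most favorable other variables:
\begin{equation}
\label{eq:index}
\tau^a=\max\bigl\{(U^a-U^b)(S)\;:\;I^a\subseteq S\subseteq\V,\ \ |S|\le\max(k,|I^a|)\bigr\}.
\end{equation}
The pseudocode of \UpLb{} asks for equality in the size constraint, which presupposes $L\le m$. This gives the same index: if $i\notin I^a$, then $\mu^0_i\in C^a_i$, so adding $i$ to $S$ cannot decrease the sum.

\paragraph{Regret Bounds.}
The following is HKK's main theorem, with their constant $512$ replaced by $392$.

\begin{theorem}
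\label{thm:main}
For $\delta\in(0,1)$, run \UpLb{} or \UpL{} with $\delta'=\delta/(2KmT)$. With probability at least $1-\delta$,
\[
\Reg_T\le\sum_{a:\Delta^a>0}
\left(\frac{\alpha L^2\log(2KmT/\delta)}{\Delta^a}+\Delta^a\right),
\]
where $\alpha=32$ for \UpLb{} and $\alpha=392$ for \UpL{}.
\end{theorem}

The proof (Appendix~\ref{app:main}) gives each part of the algorithm one job. Padding lets the optimal action use the set $\V^\star\cup\V^b$, whose completed vector is optimistic. Identification keeps $U^b$ close to $\mu^a$ on the variables that the chosen action $a$ leaves out. Taking $b$ to be a most played action lets us replace $c^b$ by $c^a$ in the last line.

\section{Related Work}
\label{sec:related}

The model, the algorithms, and both theorems, apart from the changes shown in Table~\ref{tab:summary}, are due to \citet{HKK22}. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know of. More recent papers on bandits and uplift, such as \citet{AMBM26} and \citet{Pillai26}, address contextual or budgeted problems.

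\paragraph{The Original Analysis.}
HKK (Appendix~A.3) prove Theorem~\ref{thm:main} as two separate propositions, one for each algorithm. For an unknown baseline, they first rewrite the gap as a difference of two uplifts over $b$. They bound $\tau^\star$ from below in terms of one uplift, and $\tau^a$ from above in terms of the other. The upper bound requires exchanging the set selected by the algorithm for $\V^a\cup\V^b$. To do so, they bound $U^a_i-U^b_i$ on both sides for the unidentified variables, using one side to remove the padding and the other to insert the variables that were missed.

We keep their observations that $I^a\subseteq\V^a\cup\V^b$, that $\V^\star\cup\V^b$ is therefore admissible for the optimal action, and that $c^b\le c^a$. The two comparisons with uplifts, the exchange of sets, and the separate proof for a known baseline are no longer needed. We work with the selected set as it is.

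\paragraph{Combinatorial Bandits.}
Cancelling the items shared by the chosen and the optimal solution is a standard step in the analysis of semi-bandits; see \citet[Lemma~1]{KWAS15}. HKK (Section~9) note that adding the baseline UCBs to the index turns \Up{} into a semi-bandit algorithm when the affected variables are \emph{known}, and they prove Theorem~\ref{thm:baseline} by a corresponding rearrangement. Lemma~\ref{lem:compare} abstracts that rearrangement. Our proof of Theorem~\ref{thm:baseline} is thus essentially theirs, and the factor $|\V^a\cup\V^\star|$ is implicit in their calculation. What we add is that the same step handles \emph{unknown} affected variables, although the sets are then chosen from the data and the reference is not the baseline. Lemma~\ref{lem:conc} is the usual exponential-moment bound for martingales \citep{Azuma67}, which we prove for completeness.

\section{Concluding Remarks}

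The index of \UpL{} is not an upper confidence bound on an uplift, but after completion by the reference it can be analyzed by ordinary optimism. The resulting one-round inequality is sharp (Remark~\ref{rem:sharp}). We have not revisited HKK's lower bounds, their contextual extensions, or their results that assume a known lower bound on individual uplifts.

\begin{thebibliography}{9}

\bibitem[Agrawal et~al.(2026)]{AMBM26}
A.~Agrawal, R.~Mohanty, S.~Bhattacharjee, and A.~Mittal.
Hierarchical contextual uplift bandits for catalog personalization.
arXiv:2601.14333, 2026.

\bibitem[Auer et~al.(2002)]{ACF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Azuma(1967)]{Azuma67}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

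\bibitem[Hsieh et~al.(2022)]{HKK22}
Y.-G. Hsieh, S.~P. Kasiviswanathan, and B.~Kveton.
Uplifting bandits.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2206.04091.

\bibitem[Kveton et~al.(2015)]{KWAS15}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{Artificial Intelligence and Statistics}, 2015. arXiv:1410.0949.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Pillai(2026)]{Pillai26}
A.~Pillai.
Budget-constrained causal bandits: Bridging uplift modeling and sequential decision-making.
arXiv:2604.26169, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the Regret Bounds}
\label{app:proofs}

For each algorithm we find numbers $\gamma^a$ such that, with probability at least $1-\delta$,
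\begin{equation}
\label{eq:goal}
\Delta^a\le\gamma^a c^a\quad\text{whenever $a$ is played in a round $t$ with $K<t\le T$.}
\end{equation}
This suffices. A suboptimal action $a$ is either played at most once, or \eqref{eq:goal} applies to its last play. In both cases $N^a_T\le 2(\gamma^a)^2\ell/(\Delta^a)^2+1$, so
\begin{equation}
\label{eq:regret}
\Reg_T\le\sum_{a:\Delta^a>0}\left(\frac{2(\gamma^a)^2\ell}{\Delta^a}+\Delta^a\right).
\end{equation}

\subsection{Concentration and Comparison}

\begin{lemma}
\label{lem:conc}
Fix a variable $i$ and a set $\B\subseteq\A$ of actions under which it has the same mean $\nu$. Let $n_t$ be the number of rounds $s\le t$ with $a_s\in\B$, and let $\hat\nu_t$ be the average of $y_{s,i}$ over these rounds. With probability at least $1-2T\delta'$, we have $|\hat\nu_t-\nu|\le\sqrt{2\ell/n_t}$ for all $t\le T$ with $n_t\ge1$.
\end{lemma}

\begin{proof}
Fix $n\in\{1,\dots,T\}$. Let $\chi_s=\mathbf{1}\{a_s\in\B,\ n_{s-1}<n\}$ and $Z=\sum_{s\le T}\chi_s(y_{s,i}-\nu)$. Since $\chi_s$ is determined before $y_s$ is drawn, conditioning round by round gives $\E\exp(\lambda Z-\frac{\lambda^2}{2}\sum_s\chi_s)\le1$ for all real $\lambda$. As $\sum_s\chi_s\le n$, it follows that $\E e^{\lambda Z}\le e^{n\lambda^2/2}$. Markov's inequality with $\lambda=\pm\sqrt{2\ell/n}$ yields $\mathbb{P}(|Z|>\sqrt{2n\ell})\le2\delta'$. Finally, $Z=n(\hat\nu_t-\nu)$ whenever $n_t=n$, so a union bound over $n$ finishes the proof.
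\end{proof}

The next lemma is deterministic.

\begin{lemma}
\label{lem:compare}
Let $a\in\A$, $R\in\mathbb{R}^m$, and $S,S^\star\subseteq\V$. Put $W=S\cup S^\star\cup\V^a\cup\V^\star$, and suppose that
\begin{enumerate}[(i)]
\item $U^\star\ge\mu^\star$ on $S^\star$, and $R\ge\mu^\star$ on $W\setminus S^\star$;
\item $(U^\star-R)(S^\star)\le(U^a-R)(S)$.
\end{enumerate}
Then
\begin{equation}
\label{eq:compare}
\Delta^a\le(U^a-\mu^a)(S)+(R-\mu^a)(W\setminus S).
\end{equation}
\end{lemma}

\begin{proof}
Use (i), and then (ii) with $R(W)$ added to both sides:
\[
\mu^\star(W)\;\le\;U^\star(S^\star)+R(W\setminus S^\star)\;\le\;U^a(S)+R(W\setminus S).
\]
Now subtract $\mu^a(W)$. The left side becomes $\Delta^a$, because $\mu^\star=\mu^a$ outside $W$.
\end{proof}

\subsection{Unknown Baseline: Proof of Theorem~\ref{thm:baseline}}

Apply Lemma~\ref{lem:conc} with $\B=\{a\}$ for each $a\in\A$ and $i\in\V^a$, and with $\B=\{a:i\notin\V^a\}$ for each $i$ that is affected by some but not all actions. These are at most $2KL$ applications, so all their conclusions hold with probability at least $1-4KLT\delta'=1-\delta$. Assume that they do.

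Let $a$ be played in a round $t>K$. Take $R=U^0$, $S=\V^a$, and $S^\star=\V^\star$, so that $W=\V^a\cup\V^\star$. Condition (i) holds because $U^\star\ge\mu^\star$ on $\V^\star$ and $U^0\ge\mu^0=\mu^\star$ on $\V^a\setminus\V^\star$. Condition (ii) says that $\tau^\star\le\tau^a$.

Each $i\in\V^a$ contributes at most $2c^a$ to \eqref{eq:compare}. So does each $i\in\V^\star\setminus\V^a$, since there $\mu^a_i=\mu^0_i$ and $N^0_i\ge N^a_{t-1}$. Hence \eqref{eq:goal} holds with $\gamma^a=2|\V^a\cup\V^\star|$, and \eqref{eq:regret} is the claimed bound. \qed

\subsection{Unknown Affected Variables: Proof of Theorem~\ref{thm:main}}
\label{app:main}

Apply Lemma~\ref{lem:conc} to every single action and every variable. With probability at least $1-2KmT\delta'=1-\delta$, every interval $C^a_i$ contains its mean $\mu^a_i$ in all rounds $K<t\le T$. Assume this from now on. For a known baseline, the same is true of $C^0_i$ by definition.

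For any action $a'$ and any $i\notin\V^{a'}\cup\V^b$, both $C^{a'}_i$ and $C^b_i$ contain $\mu^0_i$. Therefore
\begin{equation}
\label{eq:identified}
I^{a'}\subseteq\V^{a'}\cup\V^b .
\end{equation}

Let $a$ be played in a round $t>K$, let $S$ attain the maximum in \eqref{eq:index}, and take
\[
R=U^b,\qquad S^\star=\V^\star\cup\V^b .
\]
Condition (i) of Lemma~\ref{lem:compare} holds because $U^\star\ge\mu^\star$ everywhere and $U^b\ge\mu^b=\mu^\star$ outside $S^\star$. By \eqref{eq:reference} and \eqref{eq:identified}, we have $|S|\le k$, and $S^\star$ is admissible in the maximum defining $\tau^\star$. Condition (ii) thus follows from $\tau^\star\le\tau^a$.

It remains to add up the right side of \eqref{eq:compare}. The variables of $W$ fall into three groups.
\begin{itemize}
\item At most $k$ lie in $S$. Each contributes $U^a_i-\mu^a_i\le2c^a$.
\item At most $k$ lie in $(\V^a\cup\V^b)\setminus S$. They are not in $I^a$, so the intervals $C^a_i\ni\mu^a_i$ and $C^b_i\ni U^b_i$ meet. Each contributes $U^b_i-\mu^a_i\le2c^a+2c^b$.
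\item The rest lie in $\V^\star\setminus(\V^a\cup\V^b)$, so there are at most $L$. Each contributes $U^b_i-\mu^a_i=U^b_i-\mu^b_i\le2c^b$.
\end{itemize}
Consequently,
\begin{equation}
\label{eq:final}
\Delta^a\le4k\,c^a+2(k+L)\,c^b .
\end{equation}
For \UpLb{}, we have $k=L$ and $c^b=0$, so \eqref{eq:goal} holds with $\gamma^a=4L$. For \UpL{}, we have $k=2L$ and $c^b\le c^a$, so it holds with $\gamma^a=14L$. By \eqref{eq:regret}, the theorem follows with $\alpha=2\cdot4^2=32$ and $\alpha=2\cdot14^2=392$, respectively. \qed

\begin{remark}
\label{rem:sharp}
The validity of the confidence intervals does not by itself imply a factor smaller than $14L$ in \eqref{eq:goal}. Take $m=5L$, $\mu^0=0$, and three actions $a,b,\star$ with disjoint affected sets of size $L$. Suppose that they have been played equally often, with common radius $c$, and that $b$ is the reference. Let the pairs $(\text{mean},\text{UCB})$, in units of $c$, be as follows.
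\[
\begin{array}{c|cccc}
 & \V^a & \V^b & \V^\star & \text{other $2L$ variables}\\ \hline
a     & (-4,-2) & (0,2) & (0,2)   & (0,2)\\
b     & (0,0)   & (4,4) & (0,2)   & (0,0)\\
\star & (0,0)   & (0,0) & (10,10) & (0,0)
\end{array}
\]
Every interval contains its mean, $I^a=\varnothing$, and $I^\star=\V^b\cup\V^\star$. Hence $\tau^a=\tau^\star=4Lc$ and $\tau^b=0$. The algorithm may therefore play $a$, whose gap is exactly $14Lc$. This concerns a single round, and we do not claim that $392$ is the best constant in the regret bound.
\end{remark}

\end{document}
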